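# A Short Proof of the Cohen–Lewis Bounds for Approximate Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Lewis showed that a product of $k$ matrices can be preprocessed in linear time so that its product with any query vector can be estimated by sampling. Every entry is estimated with small additive error and, for nonnegative data, large entries are estimated with small relative error. We give a short proof that relies on no outside result. A one-line identity shows that samplers are closed under linear combinations, which handles the factors, the query and the signs together. A one-line tail estimate for the square root of a frequency then gives both error bounds.

## 1. Introduction

We give a simpler proof of the theorem of Cohen and Lewis [3] on estimating matrix products. The theorem is motivated by retrieval, where one wants the few large entries of a vector-matrix product without computing all of them.

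**The estimation theorem.**

Let $\mathbf A_1,\dots,\mathbf A_k$ ($k\ge1$) be real matrices with $N$ nonzero entries in total, whose product has $n$ columns. Let $\mathbf q$ be a query vector with $|\mathbf q|$ nonzero entries. A bar denotes entrywise absolute value and $\mathbf 1$ is the all-ones vector. Put

$$\mathbf m=\mathbf q^T\mathbf A_1\cdots\mathbf A_k,\qquad M=\bar{\mathbf q}^T\bar{\mathbf A}_1\cdots\bar{\mathbf A}_k\mathbf 1 .$$

For nonnegative data, $M=\sum_j m_j$. For signed data, $M$ is the quantity called $M'$ in [3]. Inputs and outputs are lists of nonzero entries. Real arithmetic, memory accesses and uniform random draws have unit cost.

**Theorem 1.1** *After $O(N)$ preprocessing, given any query $\mathbf q$, one can compute $M$ in time $O(|\mathbf q|)$ and, for any integer $S\ge1$, an unbiased estimate $\hat{\mathbf m}$ of $\mathbf m$ in time $O(|\mathbf q|+kS)$. Let $0<\delta<1$ and $L=\ln(4n/\delta)$. With probability at least $1-\delta$, the following hold for all $j$.*

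*(a) If the matrices and the query are nonnegative, $p,\epsilon\in(0,1]$, and $S\ge 9L/(p\epsilon^2)$, then*
$$|\hat m_j-m_j|\le\epsilon\max\{m_j,\,pM\}.$$

*(b) For arbitrary signs, if $\alpha>0$ and $S\ge16LM^2/\alpha^2$, then*
$$|\hat m_j-m_j|\le\alpha .$$

Taking $\delta=1/\operatorname{poly}(n)$ gives the bounds stated in the introduction of [3]:

- In time $O(|\mathbf q|+kp^{-1}\epsilon^{-2}\log n)$, all entries $m_j\ge pM$ of a nonnegative product are estimated with relative error $\epsilon$. Consequently, $\hat m_j<(1-\epsilon)pM$ implies $m_j<pM$. The choice $p=1/n$ covers all above-average entries.
- In time $O(|\mathbf q|+kM^2\alpha^{-2}\log n)$, all entries of a real-valued product are estimated with additive error $\alpha$.

If $\epsilon>1$ or $\alpha>M$, the zero vector meets the respective error bound without sampling. Otherwise, rounding $S$ up costs only a constant factor.

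**Relation to earlier proofs.**

Cohen and Lewis run a random walk on a layered graph. They prove one induction for the node weights and another for the endpoint of the walk. They then quote additive and multiplicative Chernoff bounds, and repeat the construction on a doubled graph to allow signs.

The simplest later analysis of general $k$ that we know is by Apers, Cornelissen and Wang [1]. They rescale the factors by diagonal matrices to make them stochastic up to signs, compute the mean and bound the covariance of a path estimator, and quote Bernstein's inequality. They obtain additive guarantees for whole products that improve on [3]. Our concern here is the original theorem.

Our proof needs no graph, rescaling, path distribution or covariance, and it treats signed and nonnegative data at once. Its ingredients are known:

- For nonnegative data our samples have the distribution used in [3], and Proposition 2.2 is a signed, general form of the inductive step there. Mixing samplers is the classical composition method [4].
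- Attaching a sign to each sample appears in [2] and [1].
- Proposition 2.3 is the alias method [8, 7], which is also used in [1].
- Proposition 2.4 is an inequality of Okamoto [6]. We prove it by the exponential moment method, with a choice of parameter like the one Lorenzen and Pham [5] use to compare two Cohen–Lewis scores.

Section 2 proves Theorem 1.1. Section 3, which is not needed for that proof, derives the secondary bounds of [3] and corrects two of them. Section 4 compares the proofs.

## 2. The sampling method

Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit row vectors. A *sampler of weight $w\ge0$* for a vector $\mathbf x$ is a randomized procedure whose output $X\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ satisfies

$$w\,\mathrm E X=\mathbf x .$$

The output is stored as a sign and an index. Always returning $\mathbf e_j$ is a sampler of weight 1 for $\mathbf e_j$.

### 2.1. The algorithm

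There is one operation. Given samplers of weights $w_i$ for vectors $\mathbf x_i$, and real coefficients $a_i$, their *mixture* has weight $w=\sum_i|a_i|w_i$ and acts as follows:

> Choose $i$ with probability $|a_i|w_i/w$, call the $i$th sampler, and multiply its output by the sign of $a_i$.

If $w=0$, the mixture simply returns $\mathbf e_1$.

**Algorithm 2.1** [Estimate a product]

- **Preprocessing:** Start with the samplers for $\mathbf e_1,\dots,\mathbf e_n$. For $\ell=k,\dots,1$, form one mixture of the previous round's samplers for each row of $\mathbf A_\ell$, using that row as the coefficients.
- **Query:** Form the mixture of the last round's samplers with coefficients $\mathbf q$. Call it $S$ times independently, and let $\hat{\mathbf m}$ be its weight times the average output.

### 2.2. Example

Take
$$\mathbf q^T=(1,1),\qquad \mathbf A_1=\begin{pmatrix}1&1\\0&-2\end{pmatrix},\qquad \mathbf A_2=\begin{pmatrix}2&-1\\0&1\end{pmatrix}.$$
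The two rounds produce weights $(3,1)$ and $(4,2)$, and the query sampler has weight 6. It returns $\mathbf e_1,\mathbf e_2,-\mathbf e_2$ with probabilities $1/3,1/6,1/2$. Six times its mean is $(2,-2)=\mathbf m$.

### 2.3. Correctness and running time

**Proposition 2.2** *The mixture is a sampler of weight $w$ for $\sum_i a_i\mathbf x_i$.*

**Proof:** Writing $X_i$ for the output of the $i$th sampler,
$$w\,\mathrm EX=\sum_i|a_i|w_i\operatorname{sign}(a_i)\,\mathrm EX_i=\sum_i a_i\mathbf x_i .$$
If $w=0$, every term vanishes. ∎

Multiplying on the left by a matrix takes linear combinations of rows. Hence round $\ell$ produces samplers for the rows of $\mathbf A_\ell\cdots\mathbf A_k$, and the query produces a sampler for $\mathbf m$. In particular, $\hat{\mathbf m}$ is unbiased. The vector of weights starts as $\mathbf 1$ and is multiplied by $\bar{\mathbf A}_\ell$ in round $\ell$, so the query sampler has weight $M$.

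The analysis in [3] assumes that a weighted random choice takes constant time. For completeness we include the standard justification.

**Proposition 2.3** *A distribution on $d$ items can be prepared in time $O(d)$ so that each draw takes time $O(1)$.*

**Proof:** Scale the masses to have average 1. While some item has mass $b<1$, another has mass above 1. Fill a new unit cell with the first item and with mass $1-b$ taken from the second, and delete the first. The average remains 1, so at the end each remaining item fills a cell by itself. Keeping lists of the items below and above 1 makes each step take constant time. Each of the $d$ cells holds at most two items. To draw, pick a uniform point of a uniform cell. ∎

A mixture stores only pointers to the samplers it calls, so it is built in time linear in its number of nonzero coefficients. Zero rows and the initial samplers need not be stored. Thus preprocessing takes time $O(N)$, and the query sampler and $M$ take time $O(|\mathbf q|)$. A sample makes at most $k+1$ choices and updates one counter, so $S$ samples take time $O(kS)$.

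### 2.4. Accuracy of the estimates

**Proposition 2.4** *Let $f$ be the fraction of successes in $S$ independent trials with success probability $\pi$. For every $\eta>0$,*
$$\operatorname{Prob}\{|\sqrt f-\sqrt\pi|>\eta\}\le2e^{-S\eta^2}.$$

**Proof:** Let $r=\sqrt\pi$. We may assume $r>0$. Put $s=r+\eta$ for the upper tail and $s=r-\eta$ for the lower tail. If $s\le0$, that tail is empty. Otherwise let $z=s/r$.

On the upper tail, $z>1$ and $f>s^2$. On the lower tail, $z<1$ and $f<s^2$. In either case $z^{S(f-s^2)}\ge1$, so the tail has probability at most

$$\mathrm E\,z^{S(f-s^2)}=\Big[\big(1+r^2(z-1)\big)(1/z)^{s^2}\Big]^S\le e^{S\left[r^2(z-1)+s^2(1/z-1)\right]}=e^{-S(r-s)^2}.$$

The inequality is $y\le e^{y-1}$, used twice. ∎

**Proof of Theorem 1.1:** Only (a) and (b) remain. Let $\pi_j^\pm$ be the probability that the query sampler returns $\pm\mathbf e_j$, and let $f_j^\pm$ be the observed frequency of that output. Then
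$$m_j=M(\pi_j^+-\pi_j^-),\qquad \hat m_j=M(f_j^+-f_j^-).$$
Put $\eta=\sqrt{L/S}$. With probability at least $1-4ne^{-L}=1-\delta$, all $2n$ pairs $(f,\pi)$ satisfy $|\sqrt f-\sqrt\pi|\le\eta$, and therefore
$$|f-\pi|\le\eta\,(\sqrt f+\sqrt\pi)\le\min\{2\eta\sqrt\pi+\eta^2,\ 2\eta\}.$$

In (a), negative outputs never occur and $\eta\le\epsilon\sqrt p/3$. The first bound gives
$$|\hat m_j-m_j|\le M\left(\tfrac23\epsilon+\tfrac19\epsilon^2\right)\max\{\pi_j^+,p\}\le\epsilon\max\{m_j,pM\}.$$

In (b), the second bound gives $|\hat m_j-m_j|\le4\eta M\le\alpha$. ∎

For nonnegative data with $M>0$, the count $S\hat m_j/M$ is binomial with parameters $S$ and $m_j/M$. So, as in [3], for fixed $S$ the distribution of the relative error is determined by $m_j/M$.

## 3. Further bounds

### 3.1. Whole products

The following covers Propositions 2.4 and 3.6 of [3]. Suppose $\mathbf A_1$ has $h$ rows, and let $M_i$ be the $i$th row sum of $\bar{\mathbf A}_1\cdots\bar{\mathbf A}_k$.

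**Corollary 3.1** *With probability at least $1-\delta$, all entries of $\mathbf A_1\cdots\mathbf A_k$ can be estimated to within $\alpha$ in time*
$$O\Big(N+k\alpha^{-2}\ln(4hn/\delta)\sum_iM_i^2\Big).$$

**Proof:** Preprocessing computes the $M_i$. Estimate row $i$ by zero if $M_i\le\alpha$. Otherwise apply Theorem 1.1(b) to the $i$th unit query, with failure probability $\delta/h$. ∎

### 3.2. Small entries

For nonnegative data, Proposition 2.5 of [3] asserts that $O(\gamma^{-2}\log n)$ samples give, with high probability,
$$|\hat m_j-m_j|\le\gamma\sqrt{Mm_j}\quad\text{for all }j,$$
where $\gamma=\epsilon\sqrt p$.

This is false for the sample average. Take $\mathbf m=(1,\dots,1)$ and $\gamma=1$. Any sampled column has estimate at least $n/S=\Omega(n/\log n)$, whereas the permitted error is $\sqrt n$. The bound does hold if the estimates are shrunk.

**Proposition 3.2** *For nonnegative data, let $\gamma>0$, $S\ge16L/\gamma^2$ and $\eta=\sqrt{L/S}$. Put*
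$$g_j=\max\Big\{0,\sqrt{f_j^+}-\eta\Big\},\qquad \tilde m_j=Mg_j^2 .$$
*With probability at least $1-\delta$, all $j$ satisfy $0\le m_j-\tilde m_j\le\gamma\sqrt{Mm_j}$.*

**Proof:** Let $r=\sqrt{\pi_j^+}$. On the event in the proof of Theorem 1.1, we have $r-2\eta\le g_j\le r$. Hence
$$0\le M(r^2-g_j^2)\le4\eta Mr\le\gamma\sqrt{Mm_j}.\qquad∎$$

Only sampled columns need adjusting, so the running time is unchanged. Shrinking introduces bias. To remove it, return $\tilde{\mathbf m}+(\hat{\mathbf m}-\tilde{\mathbf m})/\delta$ with independent probability $\delta$, and $\tilde{\mathbf m}$ otherwise. This estimate may have large variance, but it is unbiased and meets the bound with probability at least $1-2\delta$.

### 3.3. Positive and negative contributions

Proposition 3.7 of [3], the signed version of the last bound, needs the same correction. Expand each entry of $\mathbf m$ as a sum of products of input entries. Collecting the positive and the negative terms gives $\mathbf m=\mathbf m^+-\mathbf m^-$ with $\mathbf m^\pm\ge0$. Let $M^\pm=\sum_jm_j^\pm$.

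Split every intermediate row in the same way, starting from $\mathbf e_j^+=\mathbf e_j$ and $\mathbf e_j^-=0$. A row $\mathbf x=\sum_ia_i\mathbf x_i$ then satisfies
$$\mathbf x^\pm=\sum_{a_i>0}a_i\mathbf x_i^\pm+\sum_{a_i<0}|a_i|\mathbf x_i^\mp .$$

Two mixtures per row therefore give samplers for $\mathbf m^+$ and $\mathbf m^-$ within the same time bounds. These samplers have no negative outputs, so their weights are $M^+$ and $M^-$, and the proof of Proposition 3.2 applies to each. With probability at least $1-2\delta$, for all $j$,
$$\big|(\tilde m_j^+-\tilde m_j^-)-m_j\big|\le\gamma\Big(\sqrt{M^+m_j^+}+\sqrt{M^-m_j^-}\Big).$$
With $\gamma=\epsilon\sqrt p$, this is the additive bound of that proposition. Dividing by $|m_j|\ne0$ gives the relative bound.

## 4. Discussion

The table shows how each proof handles the main steps.

| Step | Cohen–Lewis [3] | Apers–Cornelissen–Wang [1] | Section 2 |
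|---|---|---|---|
| Correct mean | Layered graph and two inductions | Stochastic decomposition, then a lemma on paths | Proposition 2.2 |
| Signs | A second construction, with proofs omitted | Product of signs along a path | Included in Proposition 2.2 |
| Error bounds | Four quoted Chernoff bounds | Covariance bounds and quoted Bernstein inequalities | Proposition 2.4, proved |
| Constant-time choices | Assumed | Quoted | Proposition 2.3, proved |

The gain is in the proof, since the algorithm and its running time are essentially those of [3]. Two choices account for it. Keeping only the invariant $w\,\mathrm EX=\mathbf x$ makes the argument local, so it is unaffected by signs or by the number of factors. Measuring error between square roots makes the deviation bound the same for every entry, so relative and additive accuracy follow from one event.
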